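# A Doubly Exponential Delay of Superlinear Convergence in the Quasi Newton Method for Uncertain Multiobjective Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quasi Newton method for the objective-wise worst case counterpart of an uncertain multiobjective problem, which keeps one BFGS matrix for each objective and scenario. We ask when its superlinear phase begins. Let the scenario functions be quadratics in $n\ge2$ variables with Hessians between $I/2$ and $I$, and let all matrices start at $I$. For a single function, the phase begins within $O(n)$ iterations. For every $K\le 2^{2^{n/20}}$, we construct a problem with $K+1$ scenarios whose relative error after $K$ iterations is at least $c_0^K$, where $c_0>0$ is a small absolute constant. Conversely, on this class with $m$ objectives and $p$ scenarios, the average contraction factor falls below any fixed threshold within $\min\{O(mnp),2^{O(3^n)}\}$ iterations. Thus the worst-case delay over finite uncertainty sets is doubly exponential in the dimension. Both bounds hold throughout the convex Broyden class with preassigned parameters. With the Powell symmetric Broyden update, the delay on the same problems is only $O(n)$.

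## 1 Introduction

A multiobjective optimization problem asks for the Pareto optimal points of several functions on $\mathbb R^n$. When the data are uncertain, the objectives $\zeta_j(x,\xi)$, $j=1,\dots,m$, also depend on a scenario $\xi$ from a set $U=\{\xi_1,\dots,\xi_p\}$. One way to remove this dependence is the objective-wise worst case robust counterpart
$$
RC:\quad \min_{x\in\mathbb R^n}\big(F_1(x),\dots,F_m(x)\big),\qquad F_j(x)=\max_{1\le i\le p}\zeta_j(x,\xi_i).
$$
Its relation to robust efficiency is studied by Ehrgott et al. (2014).

For smooth multiobjective problems, Fliege et al. (2009) developed Newton's method, and Povalej (2014) replaced each Hessian by its own BFGS matrix. Prudente and Souza (2023) prove superlinear convergence of such a method by verifying the Dennis–Moré condition for each objective. Kumar et al. (2023) carried the approach over to $RC$. They keep a damped BFGS matrix for each pair of an objective and a scenario, and they state a superlinear convergence theorem under strong convexity. These results are asymptotic.

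For a single function, explicit bounds are known. Rodomanov and Nesterov (2022) and Jin and Mokhtari (2023) obtained local rates of the form $(A/K)^{K/2}$. For BFGS with condition number $\kappa$, the superlinear phase starts after $O(n\log\kappa)$ iterations (Rodomanov and Nesterov, 2021). Examples in the opposite direction concern the asymptotic Q-order (Yuan, 1984; Liu et al., 2026), or use a dimension larger than the number of iterations (Ding et al., 2026).

One might expect the method for $RC$ to be just as fast. All its matrices are updated at every step, and each has only an $n\times n$ Hessian to learn. We show that this fails by two exponentials. Consider quadratic scenario functions with Hessians between $I/2$ and $I$, identity initial matrices and $n\ge 2$. Let $W$ be the worst-case average factor by which the optimality gap contracts per iteration during the first $K$ iterations. We prove, with an absolute constant $c>0$, that
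$$
W\ \ge\ c\,K^{-10\cdot2^{-n/20}}\quad\text{if }p>K,
\qquad
W\ \le\ \min\Big\{\frac{32mnp}{K},\ 16K^{-3^{-n-2}}\Big\}.
\tag{1.1}
$$

The lower bound is the main result, and (1.1) has three consequences.

1. With enough scenarios, $W$ stays above a positive constant for $2^{2^{\Theta(n)}}$ iterations, and no longer.
2. The linear dependence of the delay on $p$ is optimal up to a factor $\log\log p$, already in dimension $O(\log\log p)$.
3. No bound $W\le A(n)K^{-\gamma}$ with $\gamma>0$ independent of $n$ holds uniformly in $p$, whatever the function $A$.

The constant $c$ is very small, so these statements concern orders of growth. The bound $32mnp/K$ is a direct extension of the single-function analysis and is included for comparison.

The delay arises because the error of each matrix evolves by projections that are orthogonal in the metric of its own scenario. We find one sequence of directions along which different scenarios preserve their errors and reveal them at different times.

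Several ingredients come from elsewhere. Dai (2002) and Mascarenhas (2004) prescribe a BFGS trajectory and then fit an objective to it. Slowly turning projections are a classical way to move a vector with little loss; see Kopecká and Paszkiewicz (2017). Selecting one system from a family by resonance is an idea from magnetic resonance and ensemble control; see Li and Khaneja (2006).

Section 2 describes the algorithm and its error recursion. Subsections 3.1–3.3 construct the example, and Subsection 3.4 proves the lower bound. Subsection 3.5 proves the upper bounds, and Subsection 3.6 treats the Powell symmetric Broyden update. Section 4 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_n$ for the coordinate vectors and $\preceq$ for the semidefinite order. The $d$-th largest singular value of a matrix is $\sigma_d$, taken to be zero when $d$ exceeds the rank.

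**Definition 2.1.** For $\kappa\ge1$, the class $\mathcal Q(n,m,p,\kappa)$ consists of the problems $RC$ in which every $\zeta_j(\cdot,\xi_i)$ is a quadratic function whose Hessian satisfies $\kappa^{-1}I\preceq G_{ij}\preceq I$.

We measure the optimality gap by the merit function of Tanabe et al. (2024),
$$
\Delta(x)=\sup_{z\in\mathbb R^n}\min_j\big(F_j(x)-F_j(z)\big).
$$
It is nonnegative and vanishes exactly at the weakly efficient points. For $m=1$ it equals $F_1(x)-\min F_1$.

**Algorithm 2.1 (Quasi Newton algorithm for $RC$).**

*Step 1.* Fix $x^0$, $\beta\in(0,1)$ and numbers $\varphi_0,\varphi_1,\ldots\in[0,1]$. Put $H^0_{ij}=I$ and $k=0$.

*Step 2.* Compute the minimizer $s^k$ and the minimum value $\vartheta_k$ of
$$
\Theta_k(s)=\max_{i,j}\Big\{\zeta_j(x^k,\xi_i)+\nabla\zeta_j(x^k,\xi_i)^Ts+\tfrac12s^TH^k_{ij}s-F_j(x^k)\Big\}.
$$
If $s^k=0$, stop and regard all later iterates as equal to $x^k$.

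*Step 3.* Put $x^{k+1}=x^k+\alpha_ks^k$, where $\alpha_k$ is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $F_j(x^k+\alpha s^k)\le F_j(x^k)+\alpha\beta\vartheta_k$ for all $j$.

*Step 4.* Let $s=x^{k+1}-x^k$. For each $i,j$, with $H=H^k_{ij}$ and $y=\nabla\zeta_j(x^{k+1},\xi_i)-\nabla\zeta_j(x^k,\xi_i)$, put
$$
H^{k+1}_{ij}=(1-\varphi_k)\Big(H-\frac{Hss^TH}{s^THs}\Big)+\varphi_k\Big(I-\frac{ys^T}{s^Ty}\Big)H\Big(I-\frac{sy^T}{s^Ty}\Big)+\frac{yy^T}{s^Ty}.
\tag{2.1}
$$
Increase $k$ and return to Step 2.

The choice $\varphi_k=0$ gives BFGS, and $\varphi_k=1$ gives DFP.

For a quadratic with Hessian $G$ we have $y=Gs$. Its matrix at iteration $k$ therefore depends only on $G$ and on the unit directions $u_0,\dots,u_{k-1}$ of the previous steps. For any sequence of unit directions, denote this matrix by $H^k(G)$ and put
$$
E_k(G)=H^k(G)-G,\qquad \Phi_k(G)=u_k^TE_k(G)u_k,\qquad \hat E_k=G^{-1/2}E_k(G)G^{-1/2}.
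$$
Thus $\Phi_k(G)$ is the curvature error along step $k$. We also put $M_0=I$ and
$$
\hat u_k=\frac{G^{1/2}u_k}{\|G^{1/2}u_k\|},\qquad P_k=I-\hat u_k\hat u_k^T,\qquad M_{k+1}=P_kM_k,\qquad \delta_k(G)=\|M_k^T\hat u_k\|.
$$
The subproblem can be written as $\Theta_k(s)=\max_{i,j}\{q_{ij}(x^k+s)-F_j(x^k)\}$, with the models
$$
q_{ij}(x)=\zeta_j(x,\xi_i)+\tfrac12(x-x^k)^T(H^k_{ij}-G_{ij})(x-x^k).
\tag{2.2}
$$

Parts (a) and (b) of the next lemma are standard facts about these updates.

**Lemma 2.1.** Let $\kappa^{-1}I\preceq G\preceq I$.

(a) The error satisfies
$$
\hat E_{k+1}=P_k\Big(\hat E_k-(1-\varphi_k)\frac{\hat E_k\hat u_k\hat u_k^T\hat E_k}{1+\hat u_k^T\hat E_k\hat u_k}\Big)P_k.
\tag{2.3}
$$

(b) We have $G\preceq H^k(G)\preceq\kappa G$, $\ \Phi_k(G)\le\kappa\,\delta_k(G)^2$ and $\sum_k\delta_k(G)^2\le n$.

(c) On $\mathcal Q(n,m,p,\kappa)$, Algorithm 2.1 always takes $\alpha_k=1$, and $F_j(x^{k+1})\le F_j(x^k)+\vartheta_k$ for all $j$.

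*Proof.* Multiply (2.1) by $G^{-1/2}$ on both sides. The last term becomes $\hat u_k\hat u_k^T$. The other two terms annihilate $\hat u_k$, so multiplying them by $P_k$ on both sides does not change them. Substituting $I+\hat E_k$ for the transformed matrix gives (a).

By the Cauchy–Schwarz inequality, $\hat E_k\succeq0$ implies $0\preceq\hat E_{k+1}\preceq P_k\hat E_kP_k$. Since $0\preceq\hat E_0\preceq(\kappa-1)I$, we get $0\preceq\hat E_k\preceq(\kappa-1)M_kM_k^T$. This gives the first two claims in (b). The third follows from $\|M_k\|_F^2-\|M_{k+1}\|_F^2=\delta_k(G)^2$.

By (b), the models (2.2) majorize the scenario functions. Hence $F_j(x^k+s^k)-F_j(x^k)\le\vartheta_k$. As $\vartheta_k\le\Theta_k(0)=0$, the unit step is accepted. ∎

**Remark 2.1.** Kumar et al. (2023) use BFGS with the damping of Powell (1978), which acts only when $s^Ty<0.2\,s^THs$. By Lemma 2.1(b), this never occurs for $\kappa\le5$. For such $\kappa$ and $\varphi_k=0$, Algorithm 2.1 is therefore their method with identity initial matrices and zero stopping tolerance. Their printed list of trial steps starts at $1/2$. We include the unit step, as their rate theorem does.

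## 3 Delay of superlinear convergence for $RC$

The example needs three components: linear terms that make the algorithm follow given directions, Hessians whose errors are suitably ordered, and the directions themselves.

### 3.1 Prescribing the solutions of the subproblem

**Lemma 3.1.** Let $u_0,\dots,u_{K-1}$ be unit vectors. Let $\frac12I\preceq G_l\preceq I$ for $0\le l\le K$, with $G_K=I$. Suppose that numbers $\mu_k\in(0,1]$ satisfy
$$
\Phi_k(G_k)\ge\Phi_k(G_l)+\mu_k\qquad(0\le k<l\le K).
\tag{3.1}
$$
Then there are a problem in $\mathcal Q(n,1,K+1,2)$ with minimizer $0$ and a starting point $x^0\ne0$ for which Algorithm 2.1 gives
$$
\min\Big\{\frac{\Delta(x^K)}{\Delta(x^0)},\frac{\|x^K\|^2}{\|x^0\|^2}\Big\}\ge\frac14\prod_{k<K}\Big(\frac{\mu_k}{20}\Big)^2.
$$

*Proof.* Put $\rho_0=1$ and $\rho_{k+1}=\mu_k\rho_k/20$. Choose $x^K$ of norm $\rho_K$, and define $x^k=x^{k+1}-\rho_ku_k$ backwards. Then $\|x^k\|\le1.1\rho_k$. For $l<K$, put
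$$
g_l=-G_lx^{l+1}-\rho_lE_l(G_l)u_l,\qquad
f_l(x)=\tfrac12x^TG_lx+g_l^Tx-3\rho_l\rho_{l+1}.
$$
Put $f_K(x)=\frac12\|x\|^2$. The scenario functions are $f_0,\dots,f_K$. Lemma 2.1 gives $0\preceq E_k(G_l)\preceq I$, so $\|g_l\|\le1.1\rho_l$.

Suppose that the algorithm has produced $x^0,\dots,x^k$, and let $q_l$ be the current model of $f_l$. Then
$$
\nabla q_k(x^{k+1})=0,\qquad q_l(x^{k+1})=f_l(x^{k+1})+\tfrac12\rho_k^2\Phi_k(G_l).
$$
We compare these values.

For $l=k$, we have $f_k(x^{k+1})\ge-5\rho_k\rho_{k+1}=-\mu_k\rho_k^2/4$. Since $\Phi_k(G_k)\ge\mu_k$,
$$
q_k(x^{k+1})\ge\rho_k^2\big(\tfrac12\Phi_k(G_k)-\tfrac14\mu_k\big)>0.
$$

For $l>k$, we have $f_l(x^{k+1})\le2\rho_{k+1}^2\le\mu_k\rho_k^2/4$. So (3.1) gives $q_l(x^{k+1})\le q_k(x^{k+1})$.

For $l<k$, we have $\rho_k\le\rho_{l+1}$, and therefore
$$
q_l(x^{k+1})\le0.61\rho_{k+1}^2+1.21\rho_l\rho_{k+1}+0.5\rho_k^2-3\rho_l\rho_{l+1}<0.
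$$

Thus $q_k$ is the largest model at its own minimizer $x^{k+1}$. This point is therefore the unique minimizer of $\max_lq_l$, and by Lemma 2.1(c) it is the next iterate.

Finally, $F=\max_lf_l$ satisfies $F(0)=0$, $F(x)\ge\frac12\|x\|^2$ and $F(x^0)\le2$. Both ratios are thus at least $\rho_K^2/4$. ∎

### 3.2 Choice of the scenario Hessians

Let $\mathcal D$ be the set of diagonal matrices with diagonal entries in $[0.9,1]$ and $D_{11}=1$. A *word* is a finite sequence of nonzero vectors, called its *letters*. For a word $(u_k)$ and $D\in\mathcal D$, define
$$
v_0(D)=e_1,\qquad t_k(D)=\frac{v_k(D)^TDu_k}{\|Du_k\|},\qquad v_{k+1}(D)=v_k(D)-t_k(D)\frac{Du_k}{\|Du_k\|}.
\tag{3.2}
$$
Rescaling a letter by a positive factor changes nothing. Since $\|v_k\|^2-\|v_{k+1}\|^2=t_k^2$, we have $\sum_kt_k(D)^2\le1$. The *residuals* of the word are
$$
\varepsilon_k=\max_{D\in\mathcal D}|t_k(D)|\le1.
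$$

The next lemma shows that large residuals are all we need for (3.1).

**Lemma 3.2.** Let a word $(u_k)$ of unit vectors have positive residuals. Consider the directions $e_2,\dots,e_n,u_0,u_1,\dots$. There are Hessians satisfying the hypotheses of Lemma 3.1, with margin $1/10$ at each of the first $n-1$ steps and margin $\varepsilon_k^4/30000$ at the step along $u_k$.

*Proof.* To the initial step along $e_i$ we assign $I-\frac12e_ie_i^T$. To each letter we shall assign a matrix
$$
G(D,\lambda)=\frac{D^2}{1+\lambda},\qquad D\in\mathcal D,\quad 0\le\lambda\le\tfrac14.
$$
Its diagonal entries lie in $[0.6,1]$.

By (2.3), a step along $e_i$ sets the $i$-th entry of a diagonal error to zero and leaves the other entries unchanged. The curvature error of a diagonal $G$ at this step is thus $1-G_{ii}$. It equals $1/2$ for the assigned matrix and is at most $0.4$ for all later ones. This gives the margin $1/10$.

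From now on, number the steps and the parameters $\varphi_k$ by the letters of the word. After the initial steps, the transformed error of $G(D,\lambda)$ is $\lambda e_1e_1^T$. By (2.3), it equals $\psi_kv_k(D)v_k(D)^T$ before the letter $u_k$, where
$$
\psi_0=\lambda,\qquad\psi_{k+1}=\psi_k\Big(\varphi_k+\frac{1-\varphi_k}{1+\psi_kt_k^2}\Big).
$$
Note that $t_k=t_k(D)$ does not depend on $\lambda$. We have $0\le\psi_k\le\lambda$ and
$$
\frac{\partial\psi_{k+1}}{\partial\psi_k}\ge(1+\psi_kt_k^2)^{-2}\ge1-2\lambda t_k^2.
$$
Hence $\partial\psi_k/\partial\lambda\ge1-2\lambda\ge\frac12$. The curvature error is
$$
\Phi_k(D,\lambda)=\|Du_k\|^2\,t_k^2\,\frac{\psi_k}{1+\lambda}.
$$
It follows that
$$
\Phi_k(D,0)=0,\qquad\Phi_k(D,\lambda)\le\frac{t_k^2}4,\qquad
\frac{\partial\Phi_k}{\partial\lambda}\ge0.81\cdot\frac45\Big(\frac12-\frac15\Big)t_k^2\ge\frac{t_k^2}6.
\tag{3.3}
$$

Put $\lambda_k(D)=(1+\|v_k(D)\|^2)/8\in[\frac18,\frac14]$, so that $\lambda_k(D)-\lambda_{k+1}(D)=t_k(D)^2/8$. Let $D_k$ maximize $\Phi_k(D,\lambda_k(D))$ over the compact set $\mathcal D$, and call the maximum $\Phi_k^*$. Assign $G(D_k,\lambda_k(D_k))$ to $u_k$. By (3.3), $\Phi_k^*\ge\varepsilon_k^2/48$. This gives the required margin over the final Hessian $I$, whose error is zero.

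A matrix assigned to a later letter has the form $G(D,\lambda)$ with $\lambda\le\lambda_{k+1}(D)$. If $t_k(D)^2\le\varepsilon_k^2/24$, then
$$
\Phi_k(D,\lambda)\le\frac{\varepsilon_k^2}{96}\le\Phi_k^*-\frac{\varepsilon_k^2}{96}.
$$
Otherwise, (3.3) gives
$$
\Phi_k(D,\lambda)\le\Phi_k^*-\frac{t_k(D)^4}{48}\le\Phi_k^*-\frac{\varepsilon_k^4}{27648}.
$$
In both cases the margin is at least $\varepsilon_k^4/30000$. ∎

### 3.3 Construction of the search directions

For a word $W$, let $P_D(W)$ be the composition of the orthogonal projections onto $(Du)^\perp$, applied in order as $u$ runs through $W$. These maps are nonexpansive, so approximation errors add when words are concatenated. All implied constants in this subsection are absolute.

We first produce a rotation whose angle depends on $D$.

**Lemma 3.3.** Let $o,a,a'$ be distinct coordinate vectors, let $|\tau|\le2$, and let $J\ge1$ be an integer. There is a word $W$ of $3J$ letters in $\operatorname{span}(o,a,a')$ with the following property. If $D\in\mathcal D$ has entries $1,1,d$ at $o,a,a'$, then
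$$
\|P_D(W)v-Qv\|=O(\|v\|/J)\qquad\text{for all }v\perp o.
$$
Here $Q$ rotates $\operatorname{span}(a,a')$ from $a$ towards $a'$ by the angle $\theta=\arctan(\tau d)$ and fixes the orthogonal complement.

*Proof.* Traverse the closed polygon $o,\ a,\ a+\tau a',\ o$. Divide each side into $J$ equal parts, and list the $3J$ points after the starting point. The vectors $Du/\|Du\|$ then move along great circles from $o$ to $a$, to $Qa$, and back to $o$. Consecutive ones make an angle $O(1/J)$.

Let $\hat u,\hat u'$ be consecutive, with angle $\gamma$, and let $w\perp\hat u$. Projection onto $(\hat u')^\perp$ fixes the component of $w$ orthogonal to their plane. It rotates the component in the plane by $\gamma$ and multiplies it by $\cos\gamma$. The result differs by at most $\gamma^2\|w\|/2$ from the image of $w$ under the plane rotation taking $\hat u$ to $\hat u'$. That image is orthogonal to $\hat u'$, so the argument can be repeated.

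Up to an error $O(\|v\|/J)$, the word therefore acts as the product of the three rotations along the arcs. They move $a$ and $a'$ as follows:
$$
a\mapsto-o\mapsto-o\mapsto Qa,\qquad a'\mapsto a'\mapsto Qa'\mapsto Qa'.
$$
They fix all vectors orthogonal to $o,a,a'$. ∎

We call this word a *loop* in $(a,a')$ with parameter $\tau$. We now combine loops into a switch, which stores a vector and releases it at a time encoded in one entry of $D$.

**Lemma 3.4.** There is an absolute constant $C_1$ with the following property. Let $o,X,Y,X'$ be distinct coordinate vectors, let $b\ge2$ be an integer, and put $d_l=1-l/(10b)$ for $1\le l\le b$. Then there are

- words $W_1,\dots,W_b$ in $\operatorname{span}(o,X,Y,X')$ of total length at most $C_1b^9$, and
- unit vectors $z_{l,i}\in\operatorname{span}(X,Y)$ for $1\le i\le l\le b$, with $z_{l,1}=X$,

such that every $D\in\mathcal D$ with entries $1,1,d_l,1$ at $o,X,Y,X'$ satisfies
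$$
\|P_D(W_i)z_{l,i}-z_{l,i+1}\|\le C_1b^{-2}\quad(i<l),\qquad
\|P_D(W_l)z_{l,l}-X'\|\le C_1b^{-2}.
$$

*Proof.* Put $N=b^3$, $J=b^5$ and $\omega=\pi/(2N)$. Suppose that the vectors $z_{l,i}$, $l\ge i$, have been defined.

The word $W_i$ begins with eight equal loops in $(X,Y)$ whose rotations, for $d=d_i$, take $z_{i,i}$ to $X$. A parameter in $[0,1/d_i]$ achieves this. It continues with $N$ rounds. Each round consists of one loop in $(X,X')$ with parameter $\tan\omega$, followed by eight loops in $(X,Y)$ with parameter $1/d_i$.

The length of $W_i$ is $3J(9N+8)=O(b^8)$. Replacing all its loops by exact rotations causes an error $O(N/J)=O(b^{-2})$. It remains to study the exact rotations.

If $l=i$, the eight loops of a round rotate by $2\pi$. The $N$ rounds thus rotate $X$ by $N\omega=\pi/2$ to $X'$, as required.

If $l>i$, the eight loops rotate by $\chi=8\arctan(d_l/d_i)-2\pi$. Since $0.9\le d_l/d_i\le1-1/(10b)$, we have $0.4/b\le|\chi|\le0.8$. Identify $\operatorname{span}(X,Y)$ with $\mathbb C$, so that this rotation is multiplication by a number $\varsigma$ with $|\varsigma|=1$ and $|1-\varsigma|\ge1/(5b)$.

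After $\nu$ rounds, let $w_\nu\in\mathbb C$ be the component of the rotated unit vector in this plane, and let $h_\nu$ be its component along $X'$. Then $h_0=0$ and
$$
h_{\nu+1}=h_\nu\cos\omega+(\operatorname{Re}w_\nu)\sin\omega,\qquad|w_{\nu+1}-\varsigma w_\nu|\le\omega.
$$
Summing the second relation gives
$$
|1-\varsigma|\,\Big|\sum_{\nu<N}w_\nu\Big|\le2+N\omega,\qquad\text{so}\qquad\Big|\sum_{\nu<N}w_\nu\Big|\le18b.
$$
Summing the first now gives $|h_N|\le18b\omega+N\omega^2/2=O(b^{-2})$. The final vector is within $2|h_N|$ of a unit vector in $\operatorname{span}(X,Y)$, which we take as $z_{l,i+1}$. ∎

We now arrange switches in a tree. Each level uses two new coordinates and raises the number of letters to a fixed power greater than one.

**Lemma 3.5.** There is an absolute constant $c_1>0$ such that, for all $n\ge2$ and $K\ge1$, some word of $K$ letters in $\mathbb R^n$ has residuals satisfying
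$$
\prod_{k<K}\varepsilon_k\ge\Big(c_1K^{-\frac54\cdot2^{-n/20}}\Big)^K.
$$

*Proof.* **Parameters.** For an integer $L$, define
$$
T_0=L,\qquad b_r=\lfloor T_{r-1}^{1/12}\rfloor,\qquad T_r=b_rT_{r-1}.
$$
For large $L$ we have $b_r\ge T_{r-1}^{1/13}\ge2$, and hence $T_r\ge L^{(14/13)^r}$. In particular, $\sum_{r\ge1}1/b_r\to0$ as $L\to\infty$. Fix an absolute integer $L_0\ge8$ such that these inequalities and $2C_1\sum_r1/b_r\le\frac14$ hold for all $L\ge L_0$.

Put $\bar R=\lfloor n/2\rfloor-1$ and $L=\max\{L_0,\lceil K^{(13/14)^{\bar R}}\rceil\}$. Let $R$ be the least index with $T_R\ge K$. Then $R\le\bar R$. So we can choose distinct coordinate vectors
$$
o,\quad X_0,\dots,X_R,\quad Y_1,\dots,Y_R,\qquad\text{with }X_R=e_1.
$$

**The word.** Put $\gamma=\pi/(2L)$. Let $S_0$ consist of the letters $\cos(\nu\gamma)\,o+\sin(\nu\gamma)\,X_0$ for $\nu=0,\dots,L$. These letters have level $0$.

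For $1\le r\le R$, apply Lemma 3.4 with $b=b_r$ and $(X,Y,X')=(X_r,Y_r,X_{r-1})$. It gives words $W_{r,i}$, whose letters have level $r$. Define
$$
S_r=W_{r,1}\,S_{r-1}\,W_{r,2}\,S_{r-1}\cdots W_{r,b_r}\,S_{r-1}.
$$

Put $\eta_0=1/(8L)$, and $\eta_r=b_r^{-11}$ for $r\ge1$. Read $S_R$ from left to right. Keep a letter of level $r$ if its residual, computed after the letters kept so far, is at least $\eta_r$. Delete it otherwise. For every $D$, omitting a deleted letter instead of applying it changes the current vector in (3.2) by less than $\eta_r$.

**Every copy of $S_0$ is reached by some vector.** A copy of $S_0$ in $S_R$ has an address $(l_R,\dots,l_1)$, where $l_r$ selects a copy of $S_{r-1}$ inside $S_r$. Let $D$ have the entry $1-l_r/(10b_r)$ at $Y_r$ for each $r$, and the entry $1$ elsewhere. We follow its vector $v=v_k(D)$ through the kept letters.

Suppose that $\|v-X_r\|\le\epsilon$ at the start of the selected copy of $S_r$. Compare $v$ with the vectors $z_{l_r,i}\in\operatorname{span}(X_r,Y_r)$ of Lemma 3.4. The letters of $S_{r-1}$ do not involve $X_r$ or $Y_r$. Their projections fix these vectors and cannot increase the distance to them. The words $W_{r,1},\dots,W_{r,l_r}$ add an error of at most $C_1/b_r$, and the deletions in them add at most $C_1b_r^9\eta_r$. Hence
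$$
\|v-X_{r-1}\|\le\epsilon+2C_1/b_r
$$
at the start of the selected copy of $S_{r-1}$. Since $v_0=X_R$, we obtain $\|v-X_0\|\le\frac14$ at the start of the selected copy of $S_0$.

**Every copy of $S_0$ keeps at least $L$ letters.** For the same $D$, let $y$ be the component of $v$ in $\operatorname{span}(o,X_0)$. The matrix $D$ is the identity on this plane.

After the letter $\nu=0$, whether kept or deleted, we have $|y^To|<\eta_0$ and $y^TX_0\ge\frac34$. As $\sin\gamma\ge1/L$, the letter $\nu=1$ has residual at least $\frac34\sin\gamma-\eta_0\ge\eta_0$ and is kept. Afterwards, $\|y\|\ge\frac34\cos\gamma-\eta_0\ge\frac12$.

From then on, $y$ is orthogonal to the preceding letter. The next letter thus has residual at least $\|y\|\sin\gamma$, and it multiplies $\|y\|$ by $\cos\gamma$. Since $\cos^L\gamma\ge\frac12$, all these residuals are at least $1/(4L)$, and all these letters are kept.

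**The product of the residuals.** Each copy of $S_r$ therefore keeps at least $T_r$ letters. In particular, at least $K$ letters are kept, and our word consists of the first $K$ of them.

Let $1\le r\le R$. Our word meets at most $K/T_r+1$ copies of $S_r$. Since $b_r^{12}\le T_{r-1}<K$, this number is at most $2Kb_r^{-12}$. So the word has at most $2C_1Kb_r^{-3}$ letters of level $r$, and
$$
\sum_{k<K}\ln\frac1{\varepsilon_k}\le K\ln(8L)+22C_1K\sum_{r\ge1}\frac{\ln b_r}{b_r^3}\le K\Big(O(1)+(13/14)^{\bar R}\ln K\Big).
$$
Finally, $(13/14)^{\bar R}\le(13/14)^{(n-3)/2}\le\frac54\,2^{-n/20}$. ∎

### 3.4 Lower bound on the convergence rate of Algorithm 2.1

**Theorem 3.1.** There is an absolute constant $c\in(0,1)$ with the following property. Let $n\ge2$, $m\ge1$, $K\ge1$ and $p\ge K+1$, and fix $\beta$ and the sequence $(\varphi_k)$. Then there are a problem in $\mathcal Q(n,m,p,2)$ with a unique weakly efficient point $x^*$ and a starting point $x^0\ne x^*$ such that Algorithm 2.1 satisfies
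$$
\min\Big\{\frac{\Delta(x^K)}{\Delta(x^0)},\frac{\|x^K-x^*\|^2}{\|x^0-x^*\|^2}\Big\}\ge\Big(c\,K^{-10\cdot2^{-n/20}}\Big)^K.
$$
If $K\le2^{2^{n/20}}$, both ratios are at least $c_0^K$, where $c_0=2^{-10}c$.

*Proof.* Normalize the letters of the word in Lemma 3.5 and apply Lemma 3.2. Retain the first $K$ directions and their Hessians, and put $G_K=I$. Condition (3.1) still holds. Since $\varepsilon_k\le1$, the margins satisfy
$$
\prod_{k<K}\mu_k\ge30000^{-K}\prod_{k<K}\varepsilon_k^4.
$$
Lemma 3.1 now gives the claim for $m=1$ and $p=K+1$. Repeating scenario functions or objectives changes neither the iterates nor $\Delta$. This covers all larger $m$ and $p$. ∎

**Remark 3.1.** In this example $f_l(0)<0$ for all $l<K$. Near the solution, every $F_j$ therefore equals $\frac12\|x\|^2$. The delay is caused entirely by scenarios that are inactive at the solution.

### 3.5 Upper bound on the convergence rate of Algorithm 2.1

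We first bound the progress of one step by the largest curvature error.

**Lemma 3.6.** Consider Steps 2 and 3 for a problem in $\mathcal Q(n,m,p,\kappa)$, and write $s=s^k$. Suppose that all matrices $E_{ij}=H_{ij}^k-G_{ij}$ satisfy $0\preceq E_{ij}\preceq\kappa I$ and $s^TE_{ij}s\le\Phi\|s\|^2$, where $\Phi\ge0$. Then
$$
\Delta(x^{k+1})\le\min\{1,2\kappa^3\Phi\}\,\Delta(x^k).
$$

*Proof.* As in Lemma 2.1(c), the next iterate is $x^+=x^k+s$, and $F_j(x^+)\le F_j(x^k)+\vartheta_k$. Strong convexity of $\Theta_k$ and $\Theta_k(0)=0$ give $\vartheta_k\le-\|s\|^2/(2\kappa)$. Thus
$$
\Delta(x^+)\le\Delta(x^k),\qquad\|s\|^2\le2\kappa\,\Delta(x^k).
$$

The optimality conditions of the subproblem give weights $\pi_{ij}\ge0$ with sum $1$, supported on the active pairs, such that $\sum\pi_{ij}\nabla q_{ij}(x^+)=0$. An active pair maximizes $q_{ij}(x^+)$ over $i$ for its $j$. Hence $q_{ij}(x^+)\ge F_j(x^+)$, and so
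$$
\zeta_j(x^+,\xi_i)\ge F_j(x^+)-\tfrac12\Phi\|s\|^2.
$$
The vector $g=\sum\pi_{ij}\nabla\zeta_j(x^+,\xi_i)=-\sum\pi_{ij}E_{ij}s$ satisfies $\|g\|^2\le\kappa\Phi\|s\|^2$. For every $z$, strong convexity gives
$$
\begin{aligned}
\min_j\big(F_j(x^+)-F_j(z)\big)&\le\sum\pi_{ij}\big(F_j(x^+)-\zeta_j(z,\xi_i)\big)\\
&\le\tfrac12\Phi\|s\|^2-g^T(z-x^+)-\tfrac1{2\kappa}\|z-x^+\|^2\\
&\le\tfrac12\Phi\|s\|^2+\tfrac\kappa2\|g\|^2\le\kappa^2\Phi\|s\|^2.
\end{aligned}
$$
Therefore $\Delta(x^+)\le2\kappa^3\Phi\,\Delta(x^k)$. ∎

Taking $\Phi=0$ shows that $\Delta(x^k)=0$ if the algorithm stops. The next lemma controls all possible Hessians at once.

**Lemma 3.7.** Let $Z\ge8$ be an integer and let $(u_k)$ be any sequence of unit vectors in $\mathbb R^n$. Call $k$ *bad* if $\delta_k(G)>5\kappa/Z$ for some $G$ with $\kappa^{-1}I\preceq G\preceq I$. There is an integer $\ell\le Z^{3^{n+1}}$ such that at most half of any $\ell$ consecutive indices are bad.

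*Proof.* Put $\ell_1=1$ and $\ell_{d+1}=2^{d+2}Z^{2d}\ell_d^3$. Call an interval $A$ of $\ell_d$ indices *$d$-heavy* if its fraction of bad indices exceeds $\frac12-2^{-d}$. Let $U_A$ be the matrix with columns $u_i$, $i\in A$. We prove by induction that
$$
\sigma_d(U_A)\ge Z^{1-d}\quad\text{for every $d$-heavy }A,\qquad1\le d\le n+1.
\tag{3.4}
$$
The case $d=1$ is immediate.

Let $B$ be $(d+1)$-heavy, and suppose that $\sigma_{d+1}(U_B)<Z^{-d}$. Divide $B$ into blocks of length $\ell_d$. The fraction of $d$-heavy blocks exceeds $2^{-d-1}$, so there are more than $2Z^{2d}\ell_d^2$ of them.

Choose a bad index $k$ in the last heavy block. There are $G$ and a unit vector $v_0$ such that, with $v_i=M_iv_0$ and $t_i=\hat u_i^Tv_i$,
$$
|t_k|>5\kappa/Z.
\tag{3.5}
$$
Define $\hat U_A$ and $\hat U_B$ using the columns $\hat u_i$. Their singular values differ from those of $U_A$ and $U_B$ by factors between $\kappa^{-1/2}$ and $\kappa^{1/2}$.

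Since $\sum_it_i^2\le1$, some earlier heavy block $A$ satisfies $\sum_{i\in A}t_i^2\le Z^{-2d}\ell_d^{-2}$. Let $a$ be its first index. From $v_{i+1}=v_i-t_i\hat u_i$ we get $|\hat u_i^Tv_a|\le\sum_{l\in A}|t_l|$ for $i\in A$. Consequently,
$$
\|\hat U_A^Tv_a\|\le\ell_d\Big(\sum_{i\in A}t_i^2\Big)^{1/2}\le Z^{-d}.
$$

Put $\eta=\sqrt\kappa\,Z^{-d}$. By our supposition, $\hat U_B^T$ has norm at most $\eta$ on some subspace $V$ of codimension $d$. Write $v_a=w+y$ with $w\in V$ and $y\perp V$. Then $\|\hat U_A^Ty\|\le2\eta$.

If $y\ne0$, the map $\hat U_A^T$ has norm at most $3\eta/\|y\|$ on $V\oplus\mathbb Ry$, which has codimension $d-1$. The Courant–Fischer theorem and the induction hypothesis give $\kappa^{-1/2}Z^{1-d}\le3\eta/\|y\|$. In all cases, therefore, $\|y\|\le3\kappa/Z$.

We now use the identity
$$
\|v_{i+1}-w\|^2=\|v_i-w\|^2-(t_i-\hat u_i^Tw)^2+(\hat u_i^Tw)^2,
$$
a standard tool in online least squares (compare Cesa-Bianchi et al., 1996). Summing from $a$ to $k$ gives $(t_k-\hat u_k^Tw)^2\le\|y\|^2+\eta^2$. Hence $|t_k|\le\|y\|+2\eta\le5\kappa/Z$. This contradicts (3.5) and proves (3.4).

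As $\sigma_{n+1}=0$, no interval is $(n+1)$-heavy. So we may take $\ell=\ell_{n+1}$. Since $\ell_{d+1}\le Z^{3d}\ell_d^3$, we have $\log_Z\ell\le3^{n+1}\sum_{d\ge1}d\,3^{-d}\le3^{n+1}$. ∎

**Theorem 3.2.** For every problem in $\mathcal Q(n,m,p,\kappa)$, every $x^0$ and every $K\ge1$, Algorithm 2.1 satisfies
$$
\Delta(x^K)\le\Big(\min\Big\{\frac{2\kappa^4mnp}K,\ 4\kappa^2K^{-3^{-n-2}}\Big\}\Big)^K\Delta(x^0).
$$

*Proof.* We may assume that the algorithm makes $K$ steps. By Lemmas 2.1 and 3.6, step $k$ multiplies $\Delta$ by at most
$$
\min\Big\{1,\ 2\kappa^4\max_{i,j}\delta_k(G_{ij})^2\Big\}.
$$
Since $\sum_k\max_{i,j}\delta_k(G_{ij})^2\le mnp$, the inequality of arithmetic and geometric means gives the first bound.

For the second, put $Z=\lfloor K^{3^{-n-1}}\rfloor$. If $Z<8$, then $4\kappa^2K^{-3^{-n-2}}\ge1$ and there is nothing to prove. Otherwise, Lemma 3.7 applies with $\ell\le K$. Disjoint intervals of length $\ell$ cover at least half of the first $K$ indices, so at least $K/4$ of these indices are not bad. Thus $\Delta$ is multiplied in total by at most
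$$
\Big(\min\Big\{1,\frac{50\kappa^6}{Z^2}\Big\}\Big)^{K/4}\le\Big(200\kappa^6K^{-2\cdot3^{-n-1}}\Big)^{K/4}\le\Big(4\kappa^2K^{-3^{-n-2}}\Big)^K.\qquad∎
$$

Theorems 3.1 and 3.2 prove (1.1). To state the delay precisely, fix $\varrho\in(0,1)$. Let $K_\varrho(n,m,p)$ be the least integer $K_0\ge1$ such that
$$
\Delta(x^K)\le\varrho^K\Delta(x^0)
$$
for all $K\ge K_0$, all problems in $\mathcal Q(n,m,p,2)$ and all starting points.

**Corollary 3.1.** For $n\ge2$ and $0<\varrho<c_0$,
$$
\min\big\{p,\ 2^{2^{n/20}}\big\}\le K_\varrho(n,m,p)\le\Big\lceil\min\Big\{\frac{32mnp}\varrho,\ \Big(\frac{16}\varrho\Big)^{3^{n+2}}\Big\}\Big\rceil.
$$
For fixed $\varrho$, it follows that $\sup_pK_\varrho(n,m,p)=2^{2^{\Theta(n)}}$. If $m$ is also fixed, $p\ge4$ and $n=\lceil20\log_2\log_2p\rceil$, then $p\le K_\varrho(n,m,p)=O(p\log\log p)$.

*Proof.* The upper bound is Theorem 3.2 with $\kappa=2$. The lower bound is trivial for $p=1$. For $p\ge2$, apply Theorem 3.1 with $K=\min\{p-1,\lfloor2^{2^{n/20}}\rfloor\}$ to get $K_\varrho\ge K+1$. ∎

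### 3.6 An update formula with a short delay

The example relies on the dependence of the projections $P_k$ on the scenario. The Powell symmetric Broyden update (Powell, 1970),
$$
H^+=H+\frac{(y-Hs)s^T+s(y-Hs)^T}{s^Ts}-\frac{s^T(y-Hs)}{(s^Ts)^2}\,ss^T,
\tag{3.6}
$$
uses the same projections for all scenarios.

**Theorem 3.3.** Replace (2.1) by (3.6) in Algorithm 2.1. For every problem in $\mathcal Q(n,m,p,\kappa)$, every $x^0$ and every $K\ge1$,
$$
\Delta(x^K)\le\Big(\frac{2\kappa^3n}K\Big)^K\Delta(x^0).
$$

*Proof.* With $y=Gs$ and $u=s/\|s\|$, formula (3.6) reads
$$
H^+-G=(I-uu^T)(H-G)(I-uu^T).
$$
Hence $H^k_{ij}-G_{ij}=M_k(I-G_{ij})M_k^T$, where $M_k$ is formed with the Hessian $I$. So Lemma 3.6 applies with $\Phi=\delta_k(I)^2$. These numbers sum to at most $n$, and the inequality of arithmetic and geometric means completes the proof. ∎

## 4 Conclusions

We have bounded from both sides the time at which the quasi Newton method for $RC$ becomes superlinear on quadratic problems with Hessians between $I/2$ and $I$ and identity initial matrices. For BFGS, DFP and the updates between them, the worst-case delay over finite uncertainty sets is doubly exponential in the dimension. The lower bound also applies to every larger problem class containing these quadratics. Any explicit form of the superlinear convergence theorem for this method must therefore allow a delay of at least $\min\{p,2^{2^{n/20}}\}$ iterations. On the same quadratic problems, an update with a common metric has a delay of only $O(n)$.

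We have not optimized the constants, and the exact base of the inner exponential remains open between $2^{1/20}$ and $3$. The construction uses the maximum over scenarios, so it does not decide whether a similar delay occurs for smooth problems with many objectives and one scenario.

## References

Cesa-Bianchi, N., Long, P. M., and Warmuth, M. K. (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 7, 604–619.

Dai, Y.-H. (2002). Convergence properties of the BFGS algorithm. *SIAM Journal on Optimization*, 13, 693–701.

Ding, L., Jin, Q., Yang, J., and Zhou, B. (2026). On the complexity of BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009.

Ehrgott, M., Ide, J., and Schöbel, A. (2014). Minmax robustness for multi-objective optimization problems. *European Journal of Operational Research*, 239, 17–31.

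Fliege, J., Graña Drummond, L. M., and Svaiter, B. F. (2009). Newton's method for multiobjective optimization. *SIAM Journal on Optimization*, 20, 602–626.

Jin, Q., and Mokhtari, A. (2023). Non-asymptotic superlinear convergence of standard quasi-Newton methods. *Mathematical Programming*, 200, 425–473.

Kopecká, E., and Paszkiewicz, A. (2017). Strange products of projections. *Israel Journal of Mathematics*, 219, 271–286.

Kumar, S., Mahato, N. K., Ansary, M. A. T., and Ghosh, D. (2023). A quasi Newton method for uncertain multiobjective optimization problems via robust optimization approach. arXiv:2310.07226.

Li, J.-S., and Khaneja, N. (2006). Control of inhomogeneous quantum ensembles. *Physical Review A*, 73, 030302.

Liu, B., Li, C., and Wen, Z. (2026). The minimum Q-order of BFGS with exact line search is one. arXiv:2609.00596.

Mascarenhas, W. F. (2004). The BFGS method with exact line searches fails for non-convex objective functions. *Mathematical Programming*, 99, 49–61.

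Povalej, Ž. (2014). Quasi-Newton's method for multiobjective optimization. *Journal of Computational and Applied Mathematics*, 255, 765–777.

Powell, M. J. D. (1970). A new algorithm for unconstrained optimization. In *Nonlinear Programming*, 31–65. Academic Press.

Powell, M. J. D. (1978). A fast algorithm for nonlinearly constrained optimization calculations. In *Numerical Analysis*, Lecture Notes in Mathematics 630, 144–157. Springer.

Prudente, L. F., and Souza, D. R. (2023). Global convergence of a BFGS-type algorithm for nonconvex multiobjective optimization problems. arXiv:2307.08429.

Rodomanov, A., and Nesterov, Y. (2021). New results on superlinear convergence of classical quasi-Newton methods. *Journal of Optimization Theory and Applications*, 188, 744–769.

Rodomanov, A., and Nesterov, Y. (2022). Rates of superlinear convergence for classical quasi-Newton methods. *Mathematical Programming*, 194, 159–190.

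Tanabe, H., Fukuda, E. H., and Yamashita, N. (2024). New merit functions for multiobjective optimization and their properties. *Optimization*, 73.

Yuan, Y. (1984). On the least Q-order of convergence of variable metric algorithms. *IMA Journal of Numerical Analysis*, 4, 233–239.
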